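# A SHORT PROOF OF THE ACCURACY THRESHOLD FOR PARALLEL MASKED SAMPLING OF NOISY PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why is $n^{-1/[2(K-1)]}$ the order of model error that $K$-round masked sampling of $n$ noisy pairs can tolerate? Anonymous (2026) established this KL threshold for all positive exchangeable mismatch laws and all randomized, value-adaptive policies. We give a short elementary proof of the full theorem. For the lower bound, one coupling compares every policy with i.i.d. sequences, to which Ville's inequality applies. For the upper bound, we average the head error under the model, where Cauchy–Schwarz and a variance identity suffice. The proof needs no stopped ratio processes, orthogonal expansions, or hypergeometric estimates. It gives explicit finite bounds, and a separate refinement extends the known $\Theta(\log n/\log\log n)$ depth law for budgets $(\log n)^{-\zeta}$ from $\zeta>11/3$ to every $\zeta>0$.

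## 1 INTRODUCTION

A masked sampler fills several coordinates per round, drawing each independently from a conditional head. Its output can be far from the target even if the heads come from a joint law close to the target. A small bias is repeated across a batch and then enters all later predictions.

Anonymous (2026) quantifies this effect sharply for noisy pairs. The lower proof there follows a family of stopped likelihood ratios along an arbitrary adaptive execution. The upper proof writes each head as a ratio and estimates its numerator and denominator on target prefixes. We ask:

> Can the threshold be proved without analyzing likelihood ratios along the execution, and without estimating the heads pointwise?

### 1.1 OUR RESULTS

Both steps can be avoided. Let $\mathcal E_n(K,B)$ be the worst-case total variation (TV) error of the best $K$-round policy at KL budget $B$.

**Main result (informal; Theorems 2 and 3).** Put $r=K-1$ and $x=Bn^{1/(2r)}$. For $n\ge 2^r$ and $0<B\le1$,

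$$1-\frac{12r}{\sqrt x}\ \le\ \mathcal E_n(K,B)\ \le\ 12r\sqrt x. \tag{1}$$

The right side is achieved by one deterministic schedule, and the left side by one model. The threshold theorem follows by substitution. Appendices A–D contain the whole proof, which imports only the inequalities of Markov, Chebyshev, Cauchy–Schwarz, Pinsker, and Ville.

**A consequence for growing depth.** Our head estimate is linear in the width of a typical window, whereas the earlier estimate is exponential in its square. Section 5 uses this gain to remove the restriction $\zeta>11/3$. The main theorem does not depend on that section.

## 2 MODEL: PAIRS, HEADS, AND ROUNDS

We use the setting of Anonymous (2026), with natural logarithms, $\tau=1/4$, and $v=\tau(1-\tau)=3/16$.

**Target and models.** A sample consists of $n$ pairs of bits $(A_i,A_i')$, with *mismatches* $E_i=A_i\oplus A_i'$. The $A_i$ are independent fair bits, independent of $E$. The target $P_n$ has mismatch law $P=\mathrm{Ber}(\tau)^{\otimes n}$. A model $R_n$ has any positive exchangeable mismatch law $R$, so $\mathrm{KL}(P_n\|R_n)=\mathrm{KL}(P\|R)$. Its *heads* are its single-coordinate conditional laws given the visible coordinates. A pair with zero, one, or two visible endpoints is *fresh*, *open*, or *completed*, respectively.

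**Definition 1 (Policy).** Initially nothing is visible. In each round, a policy selects hidden coordinates as a function of the history and a private random seed. They are drawn independently from the heads at the start of the round and remain fixed afterward. The policy may depend on $P$ and $R$. We write $\Pi_K$ for the policies that always finish within $K$ rounds, and $Q_R^\pi$ for the output law averaged over the seed.

**The minimax error.** Let $\mathcal C_n(B)$ be the set of positive exchangeable $R$ with $\mathrm{KL}(P\|R)\le B$, and define

$$\mathcal E_n(K,B)=\sup_{R\in\mathcal C_n(B)}\inf_{\pi\in\Pi_K}\mathrm{TV}(P_n,Q_R^\pi),\qquad B^*_{n,K}(\varepsilon)=\sup\{B\ge0:\mathcal E_n(K,B)\le\varepsilon\}. \tag{2}$$

The error $\mathcal E_n(K,B)$ is nondecreasing in $B$ and nonincreasing in $K$.

## 3 THE THRESHOLD FROM TWO FINITE BOUNDS

**Theorem 2 (Fixed-round threshold; Anonymous, 2026, Theorem 2).** *Fix $K\ge2$ and $\varepsilon\in(0,1)$, and put $r=K-1$. There are $c_{K,\varepsilon},C_{K,\varepsilon}>0$ such that, for all large $n$,*

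$$c_{K,\varepsilon}\,n^{-1/(2r)}\le B^*_{n,K}(\varepsilon)\le C_{K,\varepsilon}\,n^{-1/(2r)}. \tag{3}$$

*Every sequence $B_n\ge0$ satisfies*

$$n^{1/(2r)}B_n\to0\ \Longrightarrow\ \mathcal E_n(K,B_n)\to0, \tag{4}$$

$$n^{1/(2r)}B_n\to\infty\ \Longrightarrow\ \mathcal E_n(K,B_n)\to1. \tag{5}$$

*One deterministic schedule gives the error upper bounds for all models in the class. One sequence of models gives the error lower bounds for all policies.*

We keep the two witnesses of the original proof and change their analysis.

**The geometric schedule.** Round one reveals every $A_i$. For $1\le j\le r$, round $j+1$ reveals the $A_i'$ with $c_{j-1}<i\le c_j$, where

$$q=n^{1/r},\qquad c_0=0,\qquad c_j=\lfloor q^j\rfloor,\qquad d_j=c_j-c_{j-1}. \tag{6}$$

Denote its output law by $Q_R^{\mathrm{geom}}$.

**The ladder model.** Let $x=Bn^{1/(2r)}$ and suppose $B\le1\le x$. Put $b=B/(2r)$ and $\lambda=x^{-1/2}$, and define

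$$\theta_j=\tau+\tfrac14(b\lambda)^j\quad(0\le j\le r),\qquad R=\Big(1-\frac B2\Big)P+b\sum_{j=0}^{r-1}\mathrm{Ber}(\theta_j)^{\otimes n}. \tag{7}$$

Thus $1/2=\theta_0>\theta_1>\dots>\theta_r>\tau$.

**Theorem 3 (Finite bounds).** *Let $n,r\ge1$ be integers, $B>0$, and $x=Bn^{1/(2r)}$.*

*(a) If $B\le1\le x$, the ladder (7) belongs to $\mathcal C_n(B)$, and every $\pi\in\Pi_{r+1}$ has $\mathrm{TV}(P_n,Q_R^\pi)\ge1-12r/\sqrt x$.*

*(b) If $n\ge2^r$, every $R\in\mathcal C_n(B)$ has $\mathrm{TV}(P_n,Q_R^{\mathrm{geom}})\le12r\sqrt x$.*

## 4 TECHNICAL OVERVIEW

Each half becomes short once the heads are examined under a convenient law. We use a mixture component for the lower bound and the model itself for the upper bound.

### 4.1 LOWER BOUND: ONE COUPLING FOR ALL POLICIES

**The posterior rarely discards the truth.** Feed the ladder i.i.d. mismatches of rate $\theta_j$. With probability at least $1-\lambda$, that component keeps posterior mass at least $b\lambda$ at all times. The predicted rate then never falls below $\theta_{j+1}$.

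**Monotonicity handles the policy.** Extra mismatches can only raise the prediction. Generate the execution and all the i.i.d. sequences from the same uniform variables. If the execution has so far used rates at least $\theta_j$, its next round uses rates at least $\theta_{j+1}$. Each round therefore descends at most one rung, outside an exceptional event that does not depend on the policy. What remains is to distinguish two binomial laws (Appendix B).

### 4.2 UPPER BOUND: AVERAGING UNDER THE MODEL

**The head error is a correlation.** After $c$ mismatches, let $U$ and $V$ be the averages of $E_i-\tau$ over the past and the future. The head error is $\mathbb E_R[V\mid E_{1:c}]$. Its mean absolute value *under $R$* is therefore $\mathbb E_R[\phi V]$, where $\phi$ is a sign determined by the past. No denominator appears, and $\mathbb E_P[\phi V]=0$.

**The future resembles the past.** Write $R=(1+2g+g^2)P$, where $\mathbb E_Pg^2\le B$. The linear term contributes $O(\sqrt{B/n})$ by Cauchy–Schwarz. The measure $g^2P$ is exchangeable, so under it $V$ is within $O(c^{-1/2})$ of $U$ on average. On typical prefixes $U=O(c^{-1/2})$, so the quadratic term contributes $O(B/\sqrt c)$. A batch of size $d$ multiplies these errors by $O(\sqrt d)$, and the schedule keeps $B\sqrt{d/c}=O(x)$ (Appendix C).

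## 5 THE DEPTH ORDER HOLDS FOR EVERY POLYLOGARITHMIC BUDGET

Let $K_n^{\min}(B,\varepsilon)$ be the least $K$ with $\mathcal E_n(K,B)\le\varepsilon$.

**Corollary 4 (Growing depth).** *For fixed $\zeta>0$ and $\varepsilon\in(0,1)$,*

$$K_n^{\min}\big((\log(n+1))^{-\zeta},\varepsilon\big)=\Theta_{\zeta,\varepsilon}\Big(\frac{\log n}{\log\log n}\Big).$$

Anonymous (2026, Corollary 11) proves this for $\zeta>11/3$ and leaves the upper bound open for smaller $\zeta$. Appendix E closes the gap by summing our batch estimates more carefully.

## 6 RELATED WORK AND DISCUSSION

**The original proof.** The argument of Anonymous (2026) is the only earlier proof of Theorem 2 that we know. We take from it the ladder with its one-rung-per-round principle, the count test, the geometric schedule, the batchwise comparison, the typical window, and the split $1+2g+g^2$. Everything we use about them is proved below. Table 1 lists what changes.

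*Table 1: Steps of the original proof and their replacements.*

| Original step | Replacement |
|---|---|
| Submixture certificates, stopped supermartingales, and first-failure accounting | Ville's inequality on i.i.d. data, and a monotone coupling |
| Martingale concentration along interlaced filtrations | Chebyshev's inequality for a binomial |
| Orthogonal expansion of $g$ | Cauchy–Schwarz |
| Shell smoothing through the density-ratio theorem of Dümbgen et al. (2021) | A variance identity |
| Denominator control and a separate empty-prefix estimate | One head estimate, averaged under $R$ |

**Borrowed tools.** The martingale in Lemma 5 is the prior-posterior ratio, which Waudby-Smith & Ramdas (2020, Proposition 2.1) combine with the inequality of Ville (1939) to build confidence sequences. Posterior monotonicity is the classical monotone likelihood ratio property, and coupling through shared uniforms is standard (Lindvall, 1992). Lemma 6 is the usual second-moment calculation behind the law of large numbers for exchangeable variables. Lemma 7 resembles second-order Hellinger comparisons of means (Wang et al., 2024, Lemma 1). Our contribution is the reduction of the sampling problem to these tools.

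**Depth bounds for known targets.** Wen et al. (2026) bound the depth of deterministic adaptive rules under forward KL. Li et al. (2026) and Wu (2026) show that randomized schedules can outperform such rules, so a converse must account for the seed. Our coupling does so directly, because its comparison holds for every value of the seed.

**Scope and limitations.** We reprove the main theorem, which concerns fair $A_i$. We do not revisit the biased and larger-alphabet extensions in the original paper. The constants and the powers of $x$ in (1) are not optimized.

## AI USE STATEMENT

This paper was written by an AI system. The proofs use no numerical computation and have not been checked in a proof assistant.

## A ELEMENTARY INEQUALITIES

Ville's inequality states that a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\max_cM_c>1/\lambda)\le\lambda$ for every $\lambda>0$.

Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The bound $\log y\le y-1$ gives $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\tau))\le(p-\tau)^2/v$. Since $1/(2v)<4$,

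$$\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes d},\mathrm{Ber}(\tau)^{\otimes d}\big)\le2\sqrt d\,|p-\tau|. \tag{8}$$

For $R\in\mathcal C_n(B)$, put $g=\sqrt{R/P}-1$. Then $\mathbb E_P(1+g)^2=1$, so

$$\mathbb E_Pg^2=-2\,\mathbb E_Pg\le-2\,\mathbb E_P\log(1+g)=\mathrm{KL}(P\|R)\le B. \tag{9}$$

## B PROOF OF THE LOWER BOUND

### B.1 THE POSTERIOR ON INDEPENDENT DATA

The ladder satisfies $R\ge(1-B/2)P$, so $\mathrm{KL}(P\|R)\le-\log(1-B/2)\le B$. Hence $R\in\mathcal C_n(B)$.

View (7) as drawing a rate $\Theta\in\{\tau,\theta_0,\dots,\theta_{r-1}\}$ and then independent pairs with that mismatch rate. Given $\Theta$, either endpoint of a pair is fair and independent of its mismatch. A context with $c$ completed pairs, $m$ of them mismatched, therefore has likelihood proportional to $\Theta^m(1-\Theta)^{c-m}$. Let $p(c,m)$ be the resulting posterior mean of $\Theta$. The heads of a fresh pair are fair, and the head of an open pair produces a mismatch with probability $p(c,m)$.

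Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and put $N_j(c)=\#\{k\le c:\xi_k\le\theta_j\}$.

**Lemma 5 (One rung).** *The function $p(c,m)$ is nondecreasing in $m$. For each $0\le j<r$, with probability at least $1-\lambda$,*

$$p(c,N_j(c))\ge\theta_{j+1}\quad\text{for all }0\le c\le n. \tag{10}$$

*Proof.* Increasing $m$ by one reweights the posterior by $\Theta/(1-\Theta)$. This increasing function has nonnegative covariance with $\Theta$, so the mean cannot fall.

Let $M_c$ be the likelihood ratio of $R$ to $\mathrm{Ber}(\theta_j)^{\otimes n}$ on the first $c$ bits $\mathbf 1\{\xi_k\le\theta_j\}$. These bits have the latter law, so $M_c$ is a positive martingale with $M_0=1$. By Bayes' rule, the posterior mass of $\theta_j$ is $b/M_c$. By Ville's inequality, with probability at least $1-\lambda$ this mass is at least $b\lambda$ for all $c$. Since $\Theta\ge\tau$, the posterior mean is then at least $\tau+b\lambda(\theta_j-\tau)=\theta_{j+1}$. □

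### B.2 THE COUPLING AND THE COUNT TEST

Fix $\pi\in\Pi_{r+1}$, with seed independent of $\xi$, and realize its execution as follows. The first endpoint revealed in each pair receives a new independent fair bit; if both are selected together, treat $A_i$ as first. Number the pairs in order of completion, breaking ties by label. Give the $k$th pair the mismatch $\mathbf 1\{\xi_k\le\mu_k\}$, where

$$\mu_k=\begin{cases}1/2,&\text{if both endpoints are selected in the same round},\\ p(c,m),&\text{otherwise, with }(c,m)\text{ taken at the start of the completing round}.\end{cases}$$

A round's batch and thresholds are determined before any of its uniforms are read. Given the past, the unread uniforms are still independent and uniform. Each batch thus has the product law required by Definition 1, and the output has law $Q_R^\pi$.

Let $G$ be the event that (10) holds for all $j<r$, so $\mathbb P(G^c)\le r\lambda$. We claim that on $G$, for $0\le j\le r$,

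$$\mu_k\ge\theta_j\quad\text{for every pair completed by the end of round }j+1. \tag{11}$$

No pair is open before round one, so that round uses only $\mu_k=1/2=\theta_0$. Suppose (11) holds for some $j<r$, and let $(c,m)$ be the counts after round $j+1$. Then $m\ge N_j(c)$, and Lemma 5 gives

$$p(c,m)\ge p(c,N_j(c))\ge\theta_{j+1}.$$

The thresholds in round $j+2$ equal $p(c,m)$ or $1/2$, and the earlier ones are at least $\theta_j$. All are at least $\theta_{j+1}$, which proves the claim.

Every pair is completed by round $r+1$. Hence, on $G$, the output satisfies $\sum_iE_i\ge N_r(n)$. Put $\delta=\theta_r-\tau$ and consider the event

$$\mathcal A=\Big\{\sum_iE_i\ge n(\tau+\delta/2)\Big\}.$$

The variable $N_r(n)$ has law $\mathrm{Bin}(n,\tau+\delta)$, and the target count has law $\mathrm{Bin}(n,\tau)$. Both variances are at most $n/4$. Chebyshev's inequality gives $P_n(\mathcal A)\le1/(n\delta^2)$ and $Q_R^\pi(\mathcal A^c)\le r\lambda+1/(n\delta^2)$.

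Finally, let $u=r\lambda=r/\sqrt x$. By (7), $n\delta^2=(2u)^{-2r}/16$. If $u\le1/12$, then

$$\mathrm{TV}(P_n,Q_R^\pi)\ge1-u-32(2u)^{2r}\ge1-u-128u^2\ge1-12u.$$

For $u>1/12$ the bound $\mathrm{TV}\ge1-12u$ is trivial. This proves Theorem 3(a). □

## C PROOF OF THE UPPER BOUND

### C.1 THE HEAD ERROR ON A TYPICAL PREFIX

Fix $R\in\mathcal C_n(B)$, an integer $0\le c\le n/2$, and $t>0$. Put $\bar c=\max\{c,1\}$ and

$$U=\frac1{\bar c}\sum_{i\le c}(E_i-\tau),\qquad V=\frac1{n-c}\sum_{i>c}(E_i-\tau),\qquad W=\{|U|\le t/\sqrt{\bar c}\}.$$

By exchangeability, $p_c=R(E_i=1\mid E_{1:c})$ is the same for all $i>c$. Thus $p_c-\tau=\mathbb E_R[V\mid E_{1:c}]$. By (9), $\nu=g^2P$ is an exchangeable measure of total mass at most $B$.

**Lemma 6 (Past and future averages).** *Every nonnegative exchangeable measure $\rho$ on $\{0,1\}^n$, with total mass $|\rho|$, satisfies $\int(V-U)^2\,d\rho\le|\rho|/\bar c$.*

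*Proof.* For $c=0$, use $U=0$ and $|V|\le1$. Otherwise $V-U=\sum_ia_iE_i$ with $\sum_ia_i=0$, so $\sum_{i\ne k}a_ia_k=-\sum_ia_i^2$. Expanding the square gives

$$\int(V-U)^2\,d\rho=\Big(\frac1c+\frac1{n-c}\Big)\rho(E_1=1,E_2=0)\le\frac2c\cdot\frac{|\rho|}2.\qquad\square$$

**Lemma 7 (Head error under the model).**

$$\mathbb E_R\big[\mathbf 1_W|p_c-\tau|\big]\ \le\ \sqrt{\frac{2B}n}+\int_W|V|\,d\nu\ \le\ \sqrt{\frac{2B}n}+\frac{(t+1)B}{\sqrt{\bar c}}. \tag{12}$$

*Proof.* The function $\phi=\mathbf 1_W\,\mathrm{sign}(p_c-\tau)$ depends only on $E_{1:c}$. Since $R=(1+g)^2P$,

$$\mathbb E_R\big[\mathbf 1_W|p_c-\tau|\big]=\mathbb E_R[\phi V]=\mathbb E_P[\phi V]+2\,\mathbb E_P[g\phi V]+\int\phi V\,d\nu.$$

Under $P$, the variable $V$ is centered and independent of $\phi$, so the first term is zero. By Cauchy–Schwarz, the second is at most $2\sqrt{Bv/(n-c)}\le\sqrt{2B/n}$. The third is at most $\int_W|V|\,d\nu$.

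On $W$ we have $|V|\le t/\sqrt{\bar c}+|V-U|$. Cauchy–Schwarz and Lemma 6 give $\int|V-U|\,d\nu\le B/\sqrt{\bar c}$, which proves the last inequality. □

### C.2 SUMMING OVER BATCHES

The first round of the geometric schedule draws $A$ exactly. The mismatches are then generated independently of $A$, with batch $j$ drawn from $\mathrm{Ber}(p_{c_{j-1}})^{\otimes d_j}$. Call their law $Q$, and define the function of the prefix

$$T_j=\mathrm{TV}\big(\mathrm{Ber}(p_{c_{j-1}})^{\otimes d_j},\mathrm{Ber}(\tau)^{\otimes d_j}\big).$$

Couple $P$ and $Q$ batch by batch, maximally as long as the prefixes agree. The first disagreement occurs in batch $j$ with probability at most $\mathbb E_PT_j$. Hence

$$\mathrm{TV}(P_n,Q_R^{\mathrm{geom}})=\mathrm{TV}(P,Q)\le\sum_{j=1}^r\mathbb E_PT_j. \tag{13}$$

Since $q\ge2$ and $\bar c_{j-1}=\lfloor q^{j-1}\rfloor\ge q^{j-1}/2$,

$$c_{j-1}\le n/2,\qquad d_j\le q^j\le2q\,\bar c_{j-1}. \tag{14}$$

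Take $c=c_{j-1}$ in Appendix C.1. As $\mathbb E_P|U|\le1/\sqrt{\bar c}$, Markov's inequality gives $P(W^c)\le1/t$. As $0\le T_j\le1$, replacing $P$ by $R$ costs at most $\mathrm{TV}(P,R)\le\sqrt{B/2}$. Using (8), (12), (14), and $B\sqrt q=x$,

$$\begin{aligned}\mathbb E_PT_j&\le P(W^c)+\mathrm{TV}(P,R)+\mathbb E_R[\mathbf 1_WT_j]\\&\le\frac1t+\sqrt{\frac B2}+2\sqrt{d_j}\Bigg(\sqrt{\frac{2B}n}+\frac{(t+1)B}{\sqrt{\bar c}}\Bigg)\\&\le\frac1t+4\sqrt B+3(t+1)x.\end{aligned}$$

Theorem 3(b) is trivial for $x>1$. Otherwise $B\le x\le1$, and $t=x^{-1/2}$ gives $\mathbb E_PT_j\le11\sqrt x$. Summing in (13) proves Theorem 3(b). □

## D DEDUCING THE THRESHOLD

Theorem 3(b) also holds at $B=0$, by letting $B\downarrow0$, and it gives (4). For (5), apply Theorem 3(a) with budget $\min\{B_n,1\}$, whose rescaled value still tends to infinity. For (3), take

$$c_{K,\varepsilon}=\Big(\frac{\varepsilon}{12r}\Big)^2,\qquad C_{K,\varepsilon}=\Big(\frac{24r}{1-\varepsilon}\Big)^2.$$

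For large $n$, the error is at most $\varepsilon$ at $x=c_{K,\varepsilon}$ and at least $(1+\varepsilon)/2>\varepsilon$ at $x=C_{K,\varepsilon}$. Monotonicity in $B$ gives (3). The schedule depends only on $(n,K)$, and the ladder only on $(n,K,B)$. This completes the proof of Theorem 2. □

## E A REFINEMENT FOR GROWING DEPTH

This appendix is used only for Corollary 4.

**Proposition 8 (Summing across scales).** *There is an absolute constant $C_0$ such that, for $n\ge2^r$, $R\in\mathcal C_n(B)$, and $t\ge1$,*

$$\mathrm{TV}(P_n,Q_R^{\mathrm{geom}})\le C_0\big(re^{-2t^2}+\sqrt B+tx\big).$$

*Proof.* **Changing measure only once.** Put $Y=\sum_jT_j$. Let $Q'$ draw batch $j$ from the heads if $T_1+\dots+T_j\le1$, and from the target otherwise. This condition depends only on earlier batches. The coupling behind (13) gives $\mathrm{TV}(P,Q')\le\mathbb E_P\min\{1,Y\}$. The laws $Q$ and $Q'$ agree at every point of $\{Y\le1\}$, so

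$$\mathrm{TV}(P,Q)=\sum_e\big(P(e)-Q(e)\big)_+\le P(Y>1)+\mathrm{TV}(P,Q')\le2\,\mathbb E_P\min\{1,Y\}.$$

Write $U_j,V_j,W_j$ for the objects of Appendix C.1 at $c=c_{j-1}$. Hoeffding's inequality gives $P(W_j^c)\le2e^{-2t^2}$. Restrict to $\bigcap_jW_j$, replace $P$ by $R$, and apply (8), (14), and the first inequality of (12). This yields

$$\mathbb E_P\min\{1,Y\}\le2re^{-2t^2}+\sqrt{B/2}+2\sqrt{2B}\sum_j\sqrt{d_j/n}+2\sqrt{2q}\,J,$$

where

$$J=\sum_j\sqrt{\bar c_{j-1}}\int_{W_j}|V_j|\,d\nu.$$

Since $d_j/n\le2^{j-r}$, we have $\sum_j\sqrt{d_j/n}<4$. It remains to show $J=O(tB)$.

**Each total count affects few scales.** The term $j=1$ of $J$ is at most $B$. For $j\ge2$, write $c=c_{j-1}$ and $Z=n^{-1}\sum_i(E_i-\tau)$. Then $Z=(c/n)U_j+(1-c/n)V_j$, so

$$|V_j|\le|Z|+\frac cn|V_j-U_j|,\qquad |Z|\le|U_j|+|V_j-U_j|. \tag{15}$$

Insert the first inequality into $J$. By Lemma 6, the terms involving $|V_j-U_j|$ contribute at most $B\sum_jc_{j-1}/n\le B$.

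For the terms involving $|Z|$, condition $\nu$ on $Z=z$, obtaining an exchangeable probability law $\nu_z$. Multiply the second inequality of (15) by $\mathbf 1_{W_j}$ and take $L^2(\nu_z)$ norms. Lemma 6 gives $|z|\,\nu_z(W_j)^{1/2}\le(t+1)/\sqrt c$. With $y_j=\sqrt{c_{j-1}}\,|z|/(t+1)$ and $z\ne0$, it follows that

$$\sqrt{c_{j-1}}\,|z|\,\nu_z(W_j)\le(t+1)\min\{y_j,1/y_j\}.$$

Because $c_j\ge2c_{j-1}$, the $y_j$ grow by factors of at least $\sqrt2$. The minima therefore sum to at most $2/(1-2^{-1/2})<7$. Integrating over $z$ gives $J\le2B+7(t+1)B$. □

*Proof of Corollary 4.* Let $\ell=\log(n+1)$ and $B=\ell^{-\zeta}$.

For the upper bound, take $r=\lceil\log n/(\zeta\log\ell)\rceil$ and $t=\sqrt{\log\ell}$. Eventually $n\ge2^r$ and $t\ge1$. Moreover, $x\le\ell^{-\zeta/2}$ and $re^{-2t^2}=r/\ell^2\to0$. Proposition 8 gives $\mathcal E_n(r+1,B)\to0$.

For the lower bound, take $r=\lfloor\log n/(2(\zeta+2)\log\ell)\rfloor$. Then $x\ge\ell^2$, and Theorem 3(a) gives $\mathcal E_n(r+1,B)\ge1-12r/\ell\to1$. Monotonicity in the number of rounds finishes the proof. □
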